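\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\Id}{Id}
\newcommand{\Rset}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}[1]{\|#1\|_{TV}}

\title{The price of the synthesis formulation\\ for TV regularized problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total Variation (TV) is an \emph{analysis} penalty, whereas unrolled networks such as LISTA are built for the Lasso, a \emph{synthesis} problem. We determine what it costs to pass from one to the other. For 1D signals of length $k$, TV denoising is a Lasso with condition number of order $k^2$. We show that the standard LISTA architecture of width $k$ nevertheless solves it with $O(\log\log k)$ layers: for any input distribution, suitable weights return the exact solution with probability arbitrarily close to one, and the excess risk is arbitrarily small. This depth is optimal, and we find the optimal order of the depth for every larger width. As a consequence, synthesis networks of width $2k$ reproduce all learned analysis networks with a slowdown of $O(\log\log k)$, for any design matrix. In dimension two and higher, the obstruction is in the formulation itself. On a grid with $k$ points, the best dictionary with $N$ atoms approximates TV within a factor $\Theta(1+\log k/\log\log N)$. Any constant factor thus requires $\exp(k^{\Omega(1)})$ atoms.
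\end{abstract}

\section{Introduction}

TV regularization \citep{Rudin1992} is a standard way to recover piecewise constant signals from noisy or incomplete measurements. It applies the $\ell_1$-norm to the differences of the signal. For a 1D signal of length $k$, taking these differences as unknowns gives a Lasso, known as the synthesis formulation. Its proximal operator is the soft-thresholding, so that its iterative solver ISTA can be unrolled into the trainable network LISTA \citep{Gregor2010}.

\citet{Cherkaoui2020} identified two obstacles to this approach. First, the change of variable degrades the conditioning, by a factor of order $k^2$ for denoising. In their experiments, synthesis networks remained slower than analysis networks after training, and training a LISTA to compute the TV proximal operator (prox-TV) brought little gain. This motivated their LPGD-Taut network, which calls an exact taut-string solver \citep{Condat2013} in each layer. Second, the change of variable does not give a Lasso for images. Two questions follow. With the best possible weights, how much slower is a synthesis network than an analysis network? In higher dimension, can a dictionary of reasonable size replace TV, at least approximately?

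The theory of unrolled algorithms does not answer the first question. The linear rates of \citet{Chen2018} need incoherent dictionaries, while neighboring TV atoms are almost parallel. \citet{Ablin2019} show that the deep layers of a convergent network with coupled weights behave like ISTA, which leaves open what a few free layers can do. General representation results give small depth at the cost of a large width. Two hidden ReLU layers represent every continuous piecewise linear map \citep{Brunck2026}, and min-max formulas for prox-TV \citep{Chatterjee2026} translate in 1D into networks of large polynomial width. At linear width, the closest results concern the maximum of $k$ numbers. Depth $O(\log\log k)$ suffices to approximate it arbitrarily well \citep{Safran2024}, and depth $\Omega(\log\log k)$ is needed to represent it exactly \citep{Safran2026}. Both bounds descend from \citet{Valiant1975}. Doubly logarithmic time is also known for the convex hull of sorted points, on parallel machines with random access to memory \citep{Berkman1996}.

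For the second question, \citet{Elad2007} showed that an analysis penalty has an exact synthesis form with one atom per vertex of its unit ball; see \citet{Ortelli2019} for TV on graphs. On a 2D grid there are exponentially many such vertices. Haar wavelets, whose relation to TV is studied by \citet{Cohen1999}, give a factor $O(\log k)$. The decompositions of \citet{Racke2008} give the same factor on any graph with polynomially many atoms. Logarithmic lower bounds on grids are known for routing along hierarchical decompositions \citep{Maggs1997}, but they do not cover arbitrary dictionaries.

This paper answers both questions with matching upper and lower bounds. In 1D, one prox-TV layer is worth $\Theta(\log\log k)$ LISTA layers. In higher dimension, the best dictionary of polynomial size is off by a factor $\Theta(\log k/\log\log k)$.

Section~\ref{sec:setting} recalls the two formulations and their networks. Section~\ref{sec:depth} gives the optimal depth in 1D and Section~\ref{sec:grid} treats higher dimensions. Complete proofs are in the appendices.

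\paragraph{Notations}
We write $y_+=\max(y,0)$, $\ST(y,\theta)=\sign(y)(|y|-\theta)_+$, and $\clip(y;l,h)$ for the projection of $y$ on $[l,h]$. The set $\Sign(y)$ is $\{\sign y\}$ if $y\ne0$ and $[-1,1]$ if $y=0$. Indicators are denoted $\one[\cdot]$ or $\one_E$, and $\one$ is the constant vector. The matrix $L\in\Rset^{k\times k}$ takes cumulative sums, $\widetilde D=L^{-1}$, and $R=\mathrm{diag}(0,1,\dots,1)$. Logarithms are natural unless a base is shown. Implicit constants are absolute in Section~\ref{sec:depth} and depend only on the dimension $d$ in Section~\ref{sec:grid}.

\section{Solving TV-regularized problems as a Lasso}
\label{sec:setting}

Given $A\in\Rset^{m\times k}$, $x\in\Rset^m$ and $\lambda>0$, the analysis formulation is
\begin{equation}\label{eq:analysis}
\min_{u\in\Rset^k}P(u)=\tfrac12\|x-Au\|_2^2+\lambda\TV{u},
\end{equation}
where $\TV u=\sum_i|u_{i+1}-u_i|$ in 1D. Proximal gradient descent (PGD) satisfies $P(u^{(t)})-P(u^*)\le\|A\|_2^2\|u^{(0)}-u^*\|_2^2/(2t)$ \citep{Beck2009}.

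\subsection{Synthesis formulation}

Setting $u=Lz$ turns \eqref{eq:analysis} into a Lasso with dictionary $AL$, and the rate is then governed by $\|AL\|_2^2$. The case $A=\Id$ is the computation of the prox-TV itself:
\begin{equation}\label{eq:synthesis}
z^*(x)=\operatorname*{arg\,min}_z S_x(z),\qquad S_x(z)=\tfrac12\|x-Lz\|_2^2+\mu\|Rz\|_1 ,
\end{equation}
with $Lz^*(x)=\prox_{\mu\TV\cdot}(x)$. Analysis PGD solves it in one step, while $L^\top L$ has condition number of order $k^2$. The solution $u=Lz^*(x)$ is characterized by the existence of dual variables $v_0,\dots,v_k$ with $v_0=v_k=0$ and
\begin{equation}\label{eq:kkt}
u_i=x_i+v_i-v_{i-1}\quad(1\le i\le k),\qquad v_i\in\mu\Sign(u_{i+1}-u_i)\quad(1\le i<k).
\end{equation}

\subsection{Unrolled networks}

A LISTA network of width $w\ge k$ and depth $T$ starts from a linear function $z^{(0)}$ of $x$ and computes
\begin{equation}\label{eq:lista}
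z^{(t)}=\prox_{\theta^{(t)}\|R\,\cdot\|_1}\big(W_x^{(t)}x+W_z^{(t)}z^{(t-1)}\big)\in\Rset^w,\qquad t=1,\dots,T.
\end{equation}
The proximal operator applies $\ST(\cdot,\theta^{(t)})$ to all coordinates but the first. The output $\phi_\Theta(x)$ consists of the first $k$ coordinates of $z^{(T)}$. For $w=k$, this is the synthesis network of \citet{Cherkaoui2020}, with no bias and a single threshold per layer. Their analysis network LPGD-Taut is
\begin{equation}\label{eq:taut}
u^{(0)}=A^\dagger x,\qquad u^{(t)}=\prox_{\mu^{(t)}\TV\cdot}\big(W_x^{(t)}x+W_u^{(t)}u^{(t-1)}\big),\qquad \mu^{(t)}>0.
\end{equation}
Networks are trained by minimizing the objective on average over an input distribution $\mathcal P$. For problem \eqref{eq:synthesis}, we measure their quality by the excess risk
\[
\mathcal E_{\mathcal P}(\Theta)=\mathbb E_{x\sim\mathcal P}\big[S_x(\phi_\Theta(x))-S_x(z^*(x))\big].
\]

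\section{Optimal depth for the unrolled prox-TV}
\label{sec:depth}

Our first result locates the depth at which the excess risk can be driven to zero. Let
\[
\Delta(k,w)=\log\Big(2+\frac{\log k}{\log(2w/k)}\Big).
\]

\begin{theorem}[Optimal depth of LISTA for prox-TV]\label{thm:depth}
There are absolute constants $C$ and $k_0$ such that the following holds for all $k\ge k_0$, $w\ge k$ and $\mu>0$.
\begin{enumerate}
\item[(i)] There is a depth $T\le C\Delta(k,w)$ such that, for every distribution $\mathcal P$ on $\Rset^k$ and every $\delta>0$, some network \eqref{eq:lista} of width $w$ and depth $T$ satisfies
\[
\mathbb P_{x\sim\mathcal P}\big[\phi_\Theta(x)=z^*(x)\big]\ge1-\delta\qquad\text{and}\qquad\mathcal E_{\mathcal P}(\Theta)\le\delta .
\]
\item[(ii)] If $\mathcal P$ has a positive density and $\inf_\Theta\mathcal E_{\mathcal P}(\Theta)=0$ over the networks of width $w$ and depth $T$, then
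\[
T\ge\log_2\Big(1+\frac{\log k}{\log(1+4w/k)}\Big).
\]
This remains true if biases and coordinate-wise thresholds are allowed.
\end{enumerate}
\end{theorem}

Since $T$ is an integer, (ii) gives $T=\Omega(\Delta(k,w))$, and the two bounds match. The optimal depth is $\Theta(\log\log k)$ at the standard width $w=k$. It is a constant at width $k^{1+\varepsilon}$, for any fixed $\varepsilon>0$. The depth in (i) depends neither on $\delta$ nor on the number of jumps of the signals. If $\mathcal P$ is the empirical distribution of a training set, a small enough $\delta$ gives a network that is exact on every sample, however many there are. Part (ii) applies in particular to any signal model with additive white Gaussian noise.

The lower bound is proved in Appendix~\ref{app:lower}. On an open set of inputs, the first coordinate of the prox-TV is a maximum of $k$ independent affine forms. A compactness argument turns networks with vanishing risk into a decision tree, to which we apply the adversary of \citet{Valiant1975}. \citet{Safran2026} uses a similar adversary for exact ReLU representations of the maximum. We now describe the upper bound.

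\subsection{A shallow circuit for prox-TV}

It is convenient to work first with discontinuous gates. A \emph{switch circuit} is a layered circuit whose gates compute
\[
\sw(y,y')=y'\,\one[y>0],
\]
where $y$ and $y'$ are affine functions of the input $x$ and of the previous layer. Its width is the largest number of gates in a layer. A gate with $y=1$ is called a copy gate.

\begin{proposition}[Switch circuits for prox-TV]\label{prop:circuit}
Let $v$ be the dual vector in \eqref{eq:kkt}.
\begin{enumerate}
\item[(i)] For every integer $n_0$ larger than an absolute constant, $v$ is computed for all $x$ by a switch circuit of width $O(kn_0^{25})$ and depth $O(\log(2+\log k/\log n_0))$.
\item[(ii)] For large $k$, the $v_i$ with $i$ even are computed for all $x$ by a switch circuit of depth $O(\log\log k)$ in which each layer has at most $k/2$ copy gates and at most $k/5$ further gates.
\end{enumerate}
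\end{proposition}

The proof can be found in Appendices~\ref{app:messages} to~\ref{app:circuit}. A block of the signal is summarized by its four solutions with extreme boundary conditions, as in the algorithm of \citet{Vidal2019} for nested resource allocation. We show that $n^{\Omega(1)}$ blocks of total length $n$ can be merged in constant depth and width $O(n)$. The four solutions encode the messages of the dynamic program of \citet{Johnson2013} in a searchable form, so that the values at the junctions can be found by reading few entries. A network has no random access to these entries. We obtain it from the dense linear maps, with a superimposed code in the spirit of \citet{Kautz1964}.

Appendix~\ref{app:upper} derives Theorem~\ref{thm:depth}(i) from this proposition. Two soft-thresholding units emulate a switch gate, and the unpenalized coordinate provides the missing biases. Storing only the even dual variables leaves room for the computation at width $k$. The odd ones are recovered in a single layer at the end.

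\subsection{General design matrices}

Repeating the construction transfers any analysis network to the synthesis side.

\begin{corollary}[Synthesis networks reproduce analysis networks]\label{cor:simulation}
Let $k\ge k_0$. For every network \eqref{eq:taut} with $t$ layers, every distribution on $\Rset^m$ and every $\delta>0$, there is a network \eqref{eq:lista} of width $2k$ and depth $T=O(t\log\log k)$ such that $L\phi_\Theta(x)=u^{(t)}$ with probability at least $1-\delta$.
\end{corollary}

The proof is in Appendix~\ref{app:upper}. For $t=1$, the factor $\log\log k$ cannot be improved: the proof of Theorem~\ref{thm:depth}(ii) only uses convergence in probability. With the weights of PGD in \eqref{eq:taut}, we obtain synthesis networks such that
\[
P(L\phi_\Theta(x))-P(u^*)=O\Big(\frac{\|A\|_2^2\log\log k}{T}\,\|u^{(0)}-u^*\|_2^2\Big)
\]
with probability at least $1-\delta$. Free weights thus replace the constant $\|AL\|_2^2$ by $\|A\|_2^2\log\log k$, for every design matrix.

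\section{Synthesis formulation in higher dimension}
\label{sec:grid}

Let $d\ge2$, let $n\ge2$ be a power of two, and consider signals on the grid $\{1,\dots,n\}^d$, which has $k=n^d$ points. Here $\TV u$ is the sum of $|u_i-u_j|$ over the edges of the grid. A dictionary $B=[b_1,\dots,b_N]\in\Rset^{k\times N}$ defines the synthesis penalty
\[
\|u\|_B=\inf\{\|z\|_1:\ u=Bz+c\one,\ c\in\Rset\}.
\]
Let $\kappa(k,N)$ be the infimum of the numbers $\kappa$ such that some dictionary with at most $N$ atoms satisfies
\begin{equation}\label{eq:distortion}
\TV u\le\|u\|_B\le\kappa\TV u\qquad\text{for all }u.
\end{equation}
In 1D, the $k-1$ step functions achieve $\kappa=1$.

\begin{theorem}[Optimal distortion of a synthesis formulation]\label{thm:grid}
For $d\ge2$ and $N\ge2^{2^d+1}k$,
\[
\kappa(k,N)=\Theta\Big(1+\frac{\log k}{\log\log N}\Big).
\]
\end{theorem}

The atoms are arbitrary, so the lower bound covers wavelets, directional frames and learned dictionaries alike. Distortion $\kappa$ requires $N\ge\exp(k^{c_d/\kappa})$ for some $c_d>0$. On the other hand, $O(k)$ atoms already improve on the classical factor $\log k$. The theorem also holds for the isotropic TV, which is within a factor $\sqrt d$ of ours. By duality, it gives the optimal quality of a congestion approximator with $N$ rows for the grid, in the sense of \citet{Sherman2013}.

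The full proof is in Appendix~\ref{app:grid}. The upper bound uses all binary patterns on blocks of about $\log N$ cells, so that each level of the dictionary covers about $\log\log N$ dyadic scales. The lower bound rests on the next statement.

\begin{proposition}[An edge that no atom follows]\label{prop:test}
Let $N\ge k$, let $\beta$ be the smallest power of two with $\beta\ge\max(8,\log N)$, and assume that $J=\lfloor\log n/(3\log\beta)\rfloor\ge1$. For any $b_1,\dots,b_N$, there are a nonconstant binary image $u$ and a vector $\psi$ with zero sum such that
\[
\langle\psi,u\rangle\ge\frac J{2d}\TV u\qquad\text{and}\qquad|\langle\psi,b_i\rangle|\le8\TV{b_i}\quad\text{for all }i.
\]
\end{proposition}

The image $u$ has a single edge, which oscillates at random on $J$ scales, and $\psi$ tests the position of this edge at each scale. Except with probability exponentially small in $\beta$, a fixed atom follows the edge on a bounded number of scales only. A related use of multiscale test measures appears in the work of \citet{Gartland2026} on $L_1$-embeddings of transportation cost spaces.

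The same factor governs the solutions of \eqref{eq:analysis}. Call $\hat u=Bz+c\one$ a \emph{Lasso estimate} if $(z,c)$ minimizes $\frac12\|x-A(Bz+c\one)\|_2^2+\lambda'\|z\|_1$.

\begin{corollary}[Approximation ratio of the best Lasso]\label{cor:ratio}
Let $N$ be as in Theorem~\ref{thm:grid} and $\bar\kappa=1+\log k/\log\log N$. There is a dictionary with $N$ atoms whose Lasso estimates with $\lambda'=\lambda$ satisfy $P(\hat u)\le O(\bar\kappa)\min P$ for all $A,x,\lambda$. Conversely, for every dictionary with $N$ atoms there are $A,x,\lambda$ such that $P(\hat u)\ge\Omega(\bar\kappa)\min P>0$ for every $\lambda'>0$ and every Lasso estimate.
\end{corollary}

\section{Conclusion}

In 1D, the analysis formulation has a real advantage over the synthesis one, but with free weights this advantage is a factor of order $\log\log k$, far below what the conditioning suggests. In higher dimension, no dictionary of polynomial size reproduces TV up to a constant factor.

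Theorem~\ref{thm:depth} is about what the architecture can express. Its constants are very large, its weights grow as $\delta\to0$, and we do not claim that gradient descent finds them. Its lower bound shows that shallower networks have a positive excess risk, without quantifying it. The optimal depth for a fixed tolerance, or under a bound on the weights, remains open.

\appendix

\section{Proofs for Section~\ref{sec:depth}}

\subsection{Blocks and messages}
\label{app:messages}

A \emph{block} $(a,b)$ is given by integers $a<b$. It has length $b-a$ and contains the indices $a<i<b$, so a block of length one is empty. For a nonempty block and end values $s,t\in[-\infty,+\infty]$, let $U(s,t)$ be the minimizer of
\[
\tfrac12\sum_{a<i<b}(u_i-x_i)^2+\mu\sum_{a\le i<b}|u_{i+1}-u_i|,\qquad u_a=s,\quad u_b=t,
\]
where the distance from a real $y$ to $\pm\infty$ is read as $\mp y$. It is characterized by the existence of $v_a,\dots,v_{b-1}$ with
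\begin{equation}\label{eq:blockkkt}
u_i=x_i+v_i-v_{i-1}\quad(a<i<b),\qquad v_i\in\mu\Sign(u_{i+1}-u_i)\quad(a\le i<b).
\end{equation}
In particular, the restriction of a solution $u$ to a sub-block $(a',b')$ is the solution of this sub-block with end values $u_{a'},u_{b'}$. The four \emph{corners} of the block are $U^{\sigma\sigma'}=U(\sigma\infty,\sigma'\infty)$, for signs $\sigma,\sigma'$. By \eqref{eq:kkt}, the prox-TV of $x$ is the corner $U^{--}$ of the block $(0,k+1)$, after adding $\mu$ to $x_1$ and to $x_k$.

For a level $\tau\in\Rset$ and initial values $F_a,G_b\in[-\mu,\mu]$, define the forward and backward messages
\[
F_i=\clip(F_{i-1}+\tau-x_i;-\mu,\mu),\qquad G_i=\clip(G_{i+1}+\tau-x_i;-\mu,\mu),\qquad a<i<b.
\]
The initial values associated with end values $(s,t)$ are $F_a=\mu\sign(\tau-s)$ and $G_b=\mu\sign(\tau-t)$. With them, we set
\[
f_i(\tau)=F_{i-1}(\tau)+\tau-x_i+G_{i+1}(\tau).
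\]
We write $F_i^\sigma$ for the forward message with $s=\sigma\infty$, that is with $F_a=-\sigma\mu$. The next lemma puts the dynamic programming \citep{Johnson2013,Kolmogorov2016} and level set \citep{Darbon2006} descriptions of prox-TV in the form that we need.

\begin{lemma}\label{lem:messages}
Consider a nonempty block $(a,b)$.
\begin{enumerate}
\item[(i)] If $u=U(s,t)$ and $\tau\ne u_i$, then $f_i(\tau)$ has the sign of $\tau-u_i$. If $u$ is a corner, then also $f_i(u_i)=0$.
\item[(ii)] Coordinate-wise, $U(s,t)=\max\{U^{--},\min(s,U^{+-}),\min(t,U^{-+}),\min(s,t,U^{++})\}$.
\item[(iii)] Fix $\sigma$, and let $p=U^{\sigma-}$ and $q=U^{\sigma+}$. For each $\tau$ there is $j=j^\sigma(\tau)\in\{a,\dots,b-1\}$ such that the indices of the block with $p_i<\tau<q_i$ are exactly $j+1,\dots,b-1$. Moreover
\begin{equation}\label{eq:piece}
F^\sigma_{b-1}(\tau)=\epsilon\mu+\sum_{j<i<b}(\tau-x_i),
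\end{equation}
where $\epsilon=-\sigma$ if $j=a$, $\epsilon=-1$ if $j>a$ and $\tau\le p_j$, and $\epsilon=1$ otherwise.
\item[(iv)] For any initial value $F_a\in[-\mu,\mu]$,
\[
F_{b-1}=\clip\Big(F_a+\sum_{a<i<b}(\tau-x_i);\ F^+_{b-1}(\tau),\ F^-_{b-1}(\tau)\Big).
\]
\end{enumerate}
The mirror images of (iii) and (iv) hold for the backward messages.
\end{lemma}

\begin{proof}
(i) We show by induction on $i\in\{a,\dots,b-1\}$ that
\begin{equation}\label{eq:claim}
\tau>u_{i+1}\ \Rightarrow\ F_i(\tau)\ge v_i,\qquad \tau<u_{i+1}\ \Rightarrow\ F_i(\tau)\le v_i.
\end{equation}
Let $\tau>u_{i+1}$. If $u_i>u_{i+1}$, then $v_i=-\mu$ and there is nothing to prove. Otherwise $\tau>u_i$. For $i=a$ this gives $F_a=\mu$. For $i>a$ it gives $F_{i-1}+\tau-x_i>v_{i-1}+u_i-x_i=v_i$, hence $F_i\ge v_i$. The second implication is symmetric. In the same way, $\tau>u_i$ implies $G_{i+1}\ge-v_i$. So for $\tau>u_i$,
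\[
f_i(\tau)\ge v_{i-1}+\tau-x_i-v_i=\tau-u_i>0,
\]
and likewise $f_i(\tau)<0$ for $\tau<u_i$. For a corner, $f_i$ is continuous and thus vanishes at $u_i$.

(ii) Messages are nondecreasing in their initial values, so by (i) the corners are nondecreasing in $\sigma$ and $\sigma'$. Fix $i$, and let $\tau$ differ from $s$, $t$, $U_i(s,t)$ and the four corner values. Put $\sigma=\sign(s-\tau)$ and $\sigma'=\sign(t-\tau)$. The end values $(s,t)$ and $(\sigma\infty,\sigma'\infty)$ give the same $f_i(\tau)$. Hence $U_i(s,t)>\tau$ if and only if $U_i^{\sigma\sigma'}>\tau$. By monotonicity, this holds if and only if the right-hand side of (ii) exceeds $\tau$. As only finitely many $\tau$ were excluded, the two sides are equal.

(iii) The function $H_i(\tau)=F^\sigma_{i-1}(\tau)+\tau-x_i$ is an increasing homeomorphism of $\Rset$. Let $\tau_i^\pm=H_i^{-1}(\pm\mu)$. For $u\in\{p,q\}$, continuity and \eqref{eq:claim} give $v_{i-1}=F^\sigma_{i-1}(u_i)$, so $v_i=H_i(u_i)$. The sign condition in \eqref{eq:blockkkt} then reads $u_i=\clip(u_{i+1};\tau_i^-,\tau_i^+)$. With $p_b=-\infty$ and $q_b=+\infty$, we obtain the identity of open intervals
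\[
(p_i,q_i)=(p_{i+1},q_{i+1})\cap(\tau_i^-,\tau_i^+).
\]
Take for $j$ the last index with $\tau\notin(\tau_j^-,\tau_j^+)$, or $j=a$ if there is none. The first claim follows. No clipping occurs after $j$, so \eqref{eq:piece} holds with $\epsilon\mu=F_j^\sigma(\tau)$. Suppose $j>a$. If $\tau\le\tau_j^-$, then $F_j^\sigma=-\mu$ and $\tau\le p_j$. If $\tau\ge\tau_j^+$, then $F_j^\sigma=\mu$ and $p_j\le\max(p_{j+1},\tau_j^-)<\tau$.

(iv) A composition of maps $y\mapsto\clip(y+e;l,h)$ has the same form, and the shifts $e$ add up. So $F_{b-1}$ is the projection of $F_a+\sum_i(\tau-x_i)$ on an interval that does not depend on $F_a$. By monotonicity, this projection lies in the subinterval $[F^+_{b-1},F^-_{b-1}]$. It is therefore also the projection on this subinterval.
\end{proof}

\subsection{Basic operations in a switch circuit}

We say that an operation \emph{costs} $s$ if a switch circuit of constant depth with $O(s)$ gates performs it. Affine maps are free. A comparison, the product of a real by a bit, and the conjunction or disjunction of any number of bits each cost $1$. Marking the first nonzero bit among $r$ bits costs $r$. The maximum or minimum of $r$ reals costs $r^2$, by comparing all pairs.

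\begin{lemma}\label{lem:read}
Let the addresses below be integers in $\{0,\dots,n\}$ computed by the circuit.
\begin{enumerate}
\item[(i)] For a fixed table $c(0),\dots,c(n)$, computing $c(i)y$ from an address $i$ and a real $y$ costs $\sqrt n$.
\item[(ii)] Given reals $y_0,\dots,y_n$ and addresses $i_1,\dots,i_r$, computing $y_{i_1},\dots,y_{i_r}$ costs $n+r^5\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\lceil\sqrt{n+1}\,\rceil$, and pad the table and the array with zeros to length $p^2$. Write $i=\alpha p+\alpha'$ with a row $\alpha$ and a column $\alpha'$ in $\{0,\dots,p-1\}$. Since $\alpha=\sum_{l=1}^{p-1}\one[i\ge lp]$, computing $\alpha$, $\alpha'$ and all the bits $\one[\alpha=l]$, $\one[\alpha'=l]$ costs $p$.

(i) We have $c(i)y=\sum_l\one[\alpha=l]\sum_{l'}c(lp+l')\big(\one[\alpha'=l']\,y\big)$, which takes two more layers of $O(p)$ gates.

(ii) Mark the rows and the columns that contain a requested address. Call a position \emph{kept} if both its row and its column are marked, and replace all other entries by zero. This costs $n+rp$. At most $r^2$ positions are kept, and they include the requested ones.

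For each slope $s\in\{1,\dots,r^2\}$, the positions are partitioned into $O(r^2p)$ lines $\{\alpha'+s\alpha=\text{const}\}$. The number of kept positions on a line and the sum of their entries are linear in the quantities already computed. For each request and each slope, select these two numbers for the line through the request. This costs $r\cdot r^2\cdot r^2p$ in total. Each of the other kept positions, of which there are at most $r^2-1$, lies on at most one of the $r^2$ lines through a given request. So one of these lines contains exactly one kept position. We output the sum along the first such line.
\end{proof}

\subsection{Merging many blocks}

\begin{lemma}\label{lem:merge}
Let $a=c_0<c_1<\dots<c_g=b$ be fixed, with $g\ge2$ and $n=b-a$. The corners of $(a,b)$ can be computed from $x$ and the corners of the nonempty sub-blocks $(c_{r-1},c_r)$ by a switch circuit of depth $O((\log n/\log g)^2)$ and width $O(n+g^{25}\sqrt n)$.
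\end{lemma}

\begin{proof}
Store the corners of the sub-blocks in four arrays indexed by position, and the sums $X_i=\sum_{a<l\le i}x_l$ in a fifth. We first compute $\tau^*=u_c$ for one corner $u$ of $(a,b)$ and one junction $c\in\{c_1,\dots,c_{g-1}\}$. By Lemma~\ref{lem:messages}(i), $\tau^*$ is the only zero of the function $f_c$ of the large block.

\emph{Step 1: locating a level.} Suppose that we can compare a level $\tau$ with any given real. In a sub-block $(a',b')$, the predicate $p_i<\tau<q_i$ of Lemma~\ref{lem:messages}(iii) is false up to $j^\sigma(\tau)$ and true afterwards. We find this index by $g$-ary search. Start from $j=a'$. For $l=\lceil\log_gn\rceil-1,\dots,0$, test the positions $j+g^l,\dots,j+(g-1)g^l$, counting those beyond the sub-block as true, and add to $j$ the number of false answers times $g^l$. One more comparison gives the sign $\epsilon$. We do this in parallel for all sub-blocks, both signs $\sigma$ and both directions. It takes $O(\log n/\log g)$ rounds, each with $O(g^2)$ reads and comparisons.

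\emph{Step 2: evaluating $f_c$ at a known level $\tau$.} Run Step 1 with direct comparisons. By \eqref{eq:piece}, each message $F^\sigma_{b'-1}(\tau)$ of a sub-block then needs one read of $X$ and one product of $\tau$ by an integer, which Lemma~\ref{lem:read}(i) provides. By Lemma~\ref{lem:messages}(iv), the message $F_{c-1}(\tau)$ of the large block is obtained from its initial value $y_0$ by $r\le2g$ steps
\[
y_i=\clip(y_{i-1}+e_i;l_i,h_i),
\]
one for each nonempty sub-block and each junction to the left of $c$. All the $e_i,l_i,h_i$ are now known. Subtracting the partial sums of the $e_i$ reduces to the case $e_i=0$. In that case, setting $l_0=y_0$, an induction gives
\[
y_r=\max_{0\le i\le r}\min(l_i,h_{i+1},\dots,h_r),
\]
which costs $g^3$. The message $G_{c+1}(\tau)$ is computed in the same way, and this gives $f_c(\tau)$.

\emph{Step 3: locating the unknown level $\tau^*$.} For any real $y$, the sign of $y-\tau^*$ is that of $f_c(y)$. We can thus run Step 1 for $\tau^*$, using Step 2 for each comparison. This yields the indices $j^\sigma(\tau^*)$ of all sub-blocks, and their backward analogues.

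\emph{Step 4: computing $\tau^*$.} Let $\mathcal J$ be the list made of $a$, the junctions to the left of $c$, and the indices $j^\pm(\tau^*)$ of the sub-blocks to the left of $c$. We claim that
\[
F_{c-1}(\tau^*)=\pm\mu+\sum_{j<i<c}(\tau^*-x_i)\qquad\text{for some }j\in\mathcal J.
\]
Indeed, the message starts at $\pm\mu$. Each step of the recursion in Step 2 either adds $e_i$, or resets the message to $\pm\mu$ at a junction, or resets it to a value \eqref{eq:piece}. Similarly, $G_{c+1}(\tau^*)=\pm\mu+\sum_{c<i<j'}(\tau^*-x_i)$ for some $j'$ in a known list $\mathcal J'$ of $O(g)$ indices larger than $c$. Since $f_c(\tau^*)=0$, the level $\tau^*$ is one of the $O(g^2)$ numbers
\[
\frac{X_{j'-1}-X_j+\eta\mu}{j'-j-1},\qquad j\in\mathcal J,\quad j'\in\mathcal J',\quad\eta\in\{-2,0,2\}.
\]
We compute them with Lemma~\ref{lem:read}, evaluate $f_c$ at each of them, and select the first zero.

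\emph{Step 5: filling in.} Steps 3 and 4 are run in parallel for the four corners and all junctions. Lemma~\ref{lem:messages}(ii) then gives the values inside the sub-blocks, at total cost $n$. The infinite end values at $a$ and $b$ are known in advance and only simplify this formula.

The two nested searches give depth $O((\log n/\log g)^2)$. At any time, $O(g^3)$ instances of Step 2 run in parallel. A round therefore contains $O(g^5)$ reads, which we batch into one call to Lemma~\ref{lem:read}(ii) per array, at cost $n+g^{25}\sqrt n$. Carrying the arrays from layer to layer takes $O(n)$ gates, and all other operations take $O(g^6\sqrt n)$ gates per layer.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:circuit}}
\label{app:circuit}

\begin{proof}
(i) Split the block $(0,k+1)$ recursively. A block of length $n>n_0$ is cut into $g=\lceil n^{1/50}\rceil$ blocks of length at most $\lceil n/g\rceil$, which is at most $n^{99/100}$ for $n_0$ large enough. By Lemma~\ref{lem:merge}, merging them takes constant depth and width $O(n)$. A block of length $2\le n\le n_0$ is cut into $g=n$ empty blocks, and its corners are obtained in constant depth and width $O(nn_0^{25})$. The recursion has $O(\log(2+\log k/\log n_0))$ levels, and the lengths at each level sum to at most $k+1$. This computes the prox-TV $u$, and $v_i=\sum_{l\le i}(u_l-x_l)$ is a linear function of $u$ and $x$.

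(ii) Take the circuit of (i) with $n_0$ constant. Its last merge, followed by a layer that outputs the even $v_i$, consists of at most $C_1$ layers of at most $C_1k$ gates, for an absolute constant $C_1$. Number these layers from $1$, and let layer $0$ consist of the corners of the top-level sub-blocks. These sub-blocks have lengths $n=o(k)$, and the corners of each are computed from $x$ alone in width $O(n)$ and depth $O(\log\log k)$.

Let $\gamma=1/(10C_1+5)$. For large $k$, we can split layer $0$ into $O(1/\gamma)$ groups, each computable from $x$ in width $\gamma k$. Split each later layer into $O(1/\gamma)$ groups of at most $\gamma k$ gates. To compute a group of layer $l\ge1$, we keep at most $2\gamma k$ accumulators for the arguments of its gates. We go through the groups of layer $l-1$ one at a time. Each is recomputed from scratch, its contribution is added to the accumulators, and it is discarded. We then apply the gates. By induction, a group of layer $l$ is computed in width $(2l+1)\gamma k\le k/5$ and depth $O(1/\gamma)^l\cdot O(\log\log k)$, which is $O(\log\log k)$ since $l\le C_1$. Finally, we compute the groups of outputs one after the other, and hold the finished ones in at most $k/2$ copy gates.
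\end{proof}

\subsection{Proof for Theorem~\ref{thm:depth}(i) and Corollary~\ref{cor:simulation}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(i)]
We build networks that depend on a parameter $M\to\infty$. The coordinates $2,\dots,w$ are called registers. As $\ST(y,\theta)=\theta\ST(y/\theta,1)$ and scalings can be absorbed in the next weights, each register of a hidden layer can use its own positive threshold. We allow biases for now and remove them below.

\emph{Emulating the gates.} The function $\rho(y)=\ST(y+M^3,M^3)$ equals $y_+$ for $y\ge-2M^3$. For fixed $y,y'$ and all large enough $M$,
\[
\sw(y,y')=\rho(M^2y-M+y')-\rho(M^2y-M),\qquad y'=\rho(y'+M)-M.
\]
So a switch gate takes two registers and a copy gate takes one, in a single layer. By induction on the layers, for each fixed $x$ the emulated circuit is exact for all large enough $M$.

Let $C_2$ be a large absolute constant. If $w\le C_2k$, we emulate the circuit of Proposition~\ref{prop:circuit}(ii), which needs $k/2+2k/5\le k-1$ registers. If $w>C_2k$, we emulate that of Proposition~\ref{prop:circuit}(i), with $n_0$ of order $(w/k)^{1/25}$ chosen so that it fits in $w-1$ registers. In both cases the depth is $O(\Delta(k,w))$, and we obtain estimates $\tilde v_i$ for the even indices $0<i<k$.

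\emph{The last three layers.} Let $\zeta_i=x_{i+1}-x_i+v_{i-1}+v_{i+1}$ for $0<i<k$. By \eqref{eq:kkt}, $z^*_{i+1}=\zeta_i-2v_i$ and $v_i\in\mu\Sign(z^*_{i+1})$. Hence
\begin{equation}\label{eq:last}
z_1^*=x_1+v_1,\qquad z^*_{i+1}=\ST(\zeta_i,2\mu),\qquad v_i=\tfrac12\big(\zeta_i-\ST(\zeta_i,2\mu)\big).
\end{equation}
The first layer uses two registers for each even $i$ to form $\bar v_i=\rho(\tilde v_i+\mu)-\rho(\tilde v_i-\mu)-\mu$. This equals $v_i$ if $\tilde v_i=v_i$ and $M$ is large. The second layer stores $\ST(\bar v_i+3\mu,2\mu)$, which is then $v_i+\mu$, for even $i$. For odd $i$ it stores $\ST(\zeta_i,2\mu)$, which only involves even dual variables. Each of these layers uses at most $k-1$ registers. By \eqref{eq:last}, all the $v_i$ are now affine functions of $x$ and the registers. The third layer has threshold $2\mu$ and outputs $z^*(x)$ through \eqref{eq:last}.

\emph{Removing the biases.} Choose $e\in\Rset^k$ such that $\mathbb P[\langle e,x\rangle=0,\ x\ne0]=0$. By Fubini's theorem, almost every $e$ works. Two initial layers put
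\[
c=M\langle e,x\rangle-\ST(M\langle e,x\rangle,1)\in[-1,1]
\]
in the first coordinate. This coordinate is not thresholded, so it can keep $c$ until the last layer. We multiply every bias by $c$, and the network now has the form \eqref{eq:lista}. If $\langle e,x\rangle>0$, then $c=1$ and $\phi_\Theta(x)=z^*(x)$ for all large $M$. Both maps are odd, so the same holds if $\langle e,x\rangle<0$ or $x=0$. Thus $\mathbb P[\phi_\Theta(x)=z^*(x)]\to1$.

\emph{The risk.} For every $x$ and $M$ we have $|\bar v_i|\le3\mu$, because $\ST$ is $1$-Lipschitz and $|c|\le1$. Since $|y-\ST(y,2\mu)|\le2\mu$, all the estimates of the $v_i$ used in the last layer are $O(\mu)$. It follows that $\|\phi_\Theta(x)-\widetilde Dx\|_\infty=O(\mu)$, and $z^*(x)$ satisfies the same bound. As $S_x(z)=\frac12\|L(\widetilde Dx-z)\|_2^2+\mu\|Rz\|_1$, the gap $S_x(\phi_\Theta(x))-S_x(z^*(x))$ is bounded by a constant that depends only on $k$ and $\mu$. Dominated convergence gives $\mathcal E_{\mathcal P}(\Theta)\to0$.
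\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simulation}]
A network of width $2k$ has $2k-1$ registers. We hold the argument $h$ of the current prox-TV in $k$ of them, as copy gates. In the other $k-1$, we run the construction above for $w=k$, with $h$ in place of $x$, up to its penultimate layer. All dual variables are then affine in the registers. By \eqref{eq:kkt}, so is the prox-TV of $h$, and one more layer loads the next argument. For the last prox-TV we also run the output layer. The biases are removed as before, with $e\in\Rset^m$, since \eqref{eq:taut} is odd in $x$. For almost every $x$, the network is exact for all large $M$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:depth}(ii)}
\label{app:lower}

\begin{proof}
\emph{The prox-TV contains a maximum.} Let $X_i=x_1+\dots+x_i$ and $X_0=0$. Use the affine coordinates $\xi_i=(X_i-\mu)/i$ for $i<k$ and $\xi_k=X_k/k$. We claim that $z_1^*(x)=\max_i\xi_i$ on the open cube $\Omega=\{\xi\in(0,\mu/k)^k\}$. Let $\omega$ be the least concave majorant of the points $(0,0)$ and $(i,i\xi_i)$, $1\le i\le k$. Set $u_i=\omega_i-\omega_{i-1}$ and $v_i=\omega_i-X_i$. Then $v_0=v_k=0$, and $v_i=\omega_i-i\xi_i-\mu\in[-\mu,0]$ for $0<i<k$. Also $u_{i+1}\le u_i$, with strict inequality only where $\omega_i=i\xi_i$, that is where $v_i=-\mu$. So \eqref{eq:kkt} holds, and $z_1^*=\omega_1=\max_i\xi_i$.

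\emph{From networks to a decision tree.} Once the linear regime of every unit in the earlier layers is fixed, the pre-activations of the next layer are affine in $\xi$. The regimes of this layer are decided by $2w$ tests $\ell(\xi)>0$ with $\ell$ affine. A network thus defines a tree of depth $T$, with $2w$ tests and $2^{2w}$ children at each inner node. Each leaf carries an affine function, equal to the first output on the inputs that reach it. We replace identically zero tests by the constant $-1$, and normalize the coefficient vector of each test, including its constant term.

Take a sequence of networks with $\mathcal E_{\mathcal P}\to0$. Since $S_x(z)-S_x(z^*)\ge\frac12\|L(z-z^*)\|_2^2$, their first outputs converge to $z_1^*$ in probability. The density is positive, so along a subsequence they converge Lebesgue almost everywhere. All the trees have the same finite shape. Along a further subsequence, each test converges to a nonzero affine function.

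Define the \emph{cell} of a node as the open convex set of points of $\Omega$ at which the limit tests on the path to this node have strictly the prescribed signs. A point in the cell of a leaf reaches this leaf in all but finitely many of the networks. On this cell, the continuous function $\max_i\xi_i$ is therefore an almost everywhere limit of affine functions. Hence it is affine on every leaf cell.

\emph{The adversary.} Let $K=k+4w$. We construct a path in the tree and sets $I_0\supseteq\dots\supseteq I_T$, with $|I_{t+1}|\ge|I_t|^2/K$, such that the cell at depth $t$ contains a point whose set of maximal coordinates is $I_t$. We start with $I_0=\{1,\dots,k\}$.

At depth $t$, form a graph on $I_t$ as follows. For each limit test of the current node that involves at least two coordinates, all in $I_t$, join two of them by an edge. There are at most $2w$ edges. By Tur\'an's theorem, there is an independent set $I_{t+1}$ of size at least $|I_t|^2/(|I_t|+4w)\ge|I_t|^2/K$. Let $V$ be the subspace on which the coordinates in $I_{t+1}$ are equal. A nonzero affine function that vanishes on $V$ involves at least two coordinates, all in $I_{t+1}$. So no test of the node vanishes on $V$.

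The points of the current cell whose set of maximal coordinates is $I_{t+1}$ form a relatively open subset of $V$. This subset is nonempty, as one sees by slightly raising the coordinates $I_{t+1}$ of the previous point. It thus contains a point at which no test of the node vanishes. We move to the child whose cell contains this point.

The maximum is affine on the final cell, which forces $|I_T|=1$. On the other hand, $|I_T|/K\ge(k/K)^{2^T}$. Therefore
\[
2^T\ge\frac{\log K}{\log(K/k)}=1+\frac{\log k}{\log(1+4w/k)}.
\]
The argument is unchanged by biases or coordinate-wise thresholds.
\end{proof}

\section{Proofs for Section~\ref{sec:grid}}
\label{app:grid}

We use the coarea formula $\TV u=\int\TV{\one[u>t]}\,dt$. We also use the edge-isoperimetric inequality of \citet{Bollobas1991}: a subset $E$ of the grid with $|E|\le k/2$ satisfies $\TV{\one_E}\ge\min_{1\le r\le d}r|E|^{1-1/r}n^{d/r-1}$. As $n\ge|E|^{1/d}$, it implies
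\begin{equation}\label{eq:iso}
\TV{\one_E}\ge|E|^{1-1/d}.
\end{equation}

\subsection{Proof for Proposition~\ref{prop:test}}

\begin{proof}
\emph{A random edge.} Note that $J\le\log n\le\beta$. Write the points of the grid as $(\xi,y)$, with a column $\xi\in\{1,\dots,n\}^{d-1}$ and a height $y\in\{1,\dots,n\}$. Define the scales
\[
\delta_j=\beta^{3j-2},\qquad a_j=\beta\delta_j,\qquad\ell_j=\beta a_j,\qquad\text{so that }\delta_{j+1}=\beta\ell_j.
\]
For $1\le j\le J$, the number $\ell_j$ divides $n$. Partition the set of columns into cubes of side $\ell_j$, called $j$-cells. Let $h_j(\xi)$ be constant on each $j$-cell and uniform in $\{0,\dots,a_j-1\}$, independently over cells and levels. Set $H_j=n/2+\sum_{i=j}^Jh_i$ and
\[
u(\xi,y)=\one[y>H_1(\xi)],\qquad
\psi_j(\xi,y)=\frac{\one[0<y-H_j(\xi)\le\delta_j]-\one[-\delta_j<y-H_j(\xi)\le0]}{\delta_j}.
\]
Let $\psi=\sum_{j=1}^J\psi_j$. We have $n/2\le H_j\le n/2+2a_J\le3n/4$ and $\delta_j\le n/64$. So the supports fit in the grid, and each $\psi_j$ sums to zero in each column.

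The image $u$ has one vertical jump per column. At most $(d-1)n^{d-1}/\ell_j$ pairs of adjacent columns lie in different $j$-cells, and $h_j$ changes by at most $a_j$ across such a pair. Thus
\[
\TV u\le n^{d-1}+(d-1)n^{d-1}J/\beta\le dn^{d-1}.
\]
Since $0\le H_1-H_j\le\sum_{i<j}a_i\le\delta_j/2$, each column contributes at least $1/2$ to $\langle\psi_j,u\rangle$. For every outcome, we get $\langle\psi,u\rangle\ge Jn^{d-1}/2\ge J\TV u/(2d)$.

\emph{Correlation with a fixed set.} Let $0<|E|\le k/2$ and $\pi=\TV{\one_E}$. We claim that
\begin{equation}\label{eq:moment}
\mathbb E\exp\big(\beta|\langle\psi,\one_E\rangle|/\pi\big)\le e^{7\beta}.
\end{equation}
Let $Y_j=\sum_\xi\big|\sum_y\psi_j(\xi,y)\one_E(\xi,y)\big|$, so that $|\langle\psi,\one_E\rangle|\le\sum_jY_j$. The term of column $\xi$ is at most $1$. It vanishes unless $\one_E$ jumps between $(\xi,y)$ and $(\xi,y+1)$ for some $y$ with $|y-H_j(\xi)|<\delta_j$. There are at most $\pi$ vertical jumps. Given $(h_i)_{i>j}$, each of them meets this condition with probability at most $2\delta_j/a_j$. Hence
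\[
Y_j\le\pi,\qquad\mathbb E[Y_j\mid(h_i)_{i>j}]\le2\pi/\beta.
\]
Let $r=\pi^{1/(d-1)}$. We distinguish three types of levels.
\begin{itemize}
\item If $\delta_j\ge r$, then \eqref{eq:iso} gives $Y_j\le|E|/\delta_j\le\pi r/\delta_j$. These levels contribute at most $2\pi$ in total.
\item At most one level has $\delta_j<r<\delta_{j+1}$. It contributes at most $\pi$.
\item If $\delta_{j+1}\le r$, then $\ell_j\le r/\beta$, and each $j$-cell contributes at most $\ell_j^{d-1}\le\pi/\beta$ to $Y_j$. Given $(h_i)_{i>j}$, these contributions are independent. As $e^s\le1+2s$ on $[0,1]$,
\[
\mathbb E\big[e^{\beta Y_j/\pi}\mid(h_i)_{i>j}\big]\le\exp\Big(\frac{2\beta}\pi\,\mathbb E[Y_j\mid(h_i)_{i>j}]\Big)\le e^4.
\]
\end{itemize}
The variable $Y_j$ depends only on $(h_i)_{i\ge j}$. We can therefore integrate out the levels of the third type one at a time, starting from the finest. The left-hand side of \eqref{eq:moment} is at most $e^{3\beta+4J}\le e^{7\beta}$.

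\emph{Correlation with the atoms.} Let $b$ be nonconstant. By the coarea formula, $b/\TV b$ is, up to an additive constant, a convex combination of functions $\pm\one_E/\TV{\one_E}$ with $0<|E|\le k/2$. Here the large level sets are replaced by their complements. Since $\psi$ has zero sum, Jensen's inequality and \eqref{eq:moment} give $\mathbb E\exp(\beta|\langle\psi,b\rangle|/\TV b)\le e^{7\beta}$. The sum of these expectations over the nonconstant atoms is at most $Ne^{7\beta}\le e^{8\beta}$. So for some outcome, all of them satisfy $|\langle\psi,b_i\rangle|\le8\TV{b_i}$. Constant atoms are orthogonal to $\psi$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:grid}}

\begin{proof}[Lower bound]
Suppose that \eqref{eq:distortion} holds. Then $\kappa\ge1$ and $\TV{b_i}\le\|b_i\|_B\le1$. If $J\ge1$, Proposition~\ref{prop:test} gives
\[
\frac J{2d}\TV u\le\langle\psi,u\rangle\le8\|u\|_B\le8\kappa\TV u.
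\]
In all cases $\kappa\ge\max(1,J/(16d))$. This is the claimed bound, because $\log\beta=O(\log\log N)$.
\end{proof}

\begin{proof}[Upper bound]
\emph{The dictionary.} Let $n=2^\Lambda$ and $j_0=0$. As long as $j_i<\Lambda$, let $r_i$ be the largest integer with
\[
2^{dr_i}\le j_i+\log_2\frac N{2k},
\]
and set $j_{i+1}=\min(j_i+r_i,\Lambda)$. The assumption on $N$ gives $r_i\ge1$. For each dyadic cube $Q$ of side $2^{j_{i+1}}$, consider the nonempty unions $E$ of its dyadic subcubes of side $2^{j_i}$, other than the whole grid. We take the functions $\one_E/\TV{\one_E}$ as atoms. Step $i$ creates at most
\[
k2^{-dj_{i+1}}\,2^{2^{dr_i}}\le k2^{-2j_i}\,2^{j_i}\frac N{2k}=2^{-j_i}\frac N2
\]
atoms, so there are at most $N$ in total. Each has unit TV, hence $\TV u\le\|u\|_B$.

\emph{The number of steps.} We have $r_i\ge\frac1{2d}\log_2(j_i+\log_2\frac N{2k})$. If $N\ge4k^2$, then $N/(2k)\ge\sqrt N$ and $r_i=\Omega(\log\log N)$. If $N<4k^2$, then $\log\log N=O(\log2\Lambda)$. In that case at most $\sqrt\Lambda+1$ steps have $j_i<\sqrt\Lambda$, and the others have $r_i=\Omega(\log2\Lambda)$. Either way, there are $O(1+\log k/\log\log N)$ steps.

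\emph{The cost of a step.} Let $\Pi_j$ be the averaging operator on dyadic cubes of side $2^j$. Up to a constant, $u$ is the sum, over the steps $i$ and the cubes $Q$ of side $2^{j_{i+1}}$, of
\[
u_Q=\one_Q\,(\Pi_{j_i}u-\Pi_{j_{i+1}}u).
\]
Writing $u_Q=\int_0^\infty(\one[u_Q>t]-\one[u_Q<-t])\,dt$ expresses it with our atoms, and the coarea formula gives $\|u_Q\|_B\le\TV{u_Q}$. Let $V_Q$ denote the variation over the edges inside $Q$. It suffices to prove that
\begin{equation}\label{eq:local}
\TV{u_Q}\le(4d+6)V_Q(u).
\end{equation}
Indeed, the cubes of one step are disjoint, so each step then contributes at most $(4d+6)\TV u$ to $\|u\|_B$.

First, consider two adjacent subcubes $Q'$ and $Q'+se$ of $Q$, where $s=2^{j_i}$ and $e$ is a coordinate vector. Their interface contributes to $V_Q(u_Q)$ at most $s^{-1}\sum_{p\in Q'}|u_{p+se}-u_p|$. This is at most the variation of $u$ over the edges parallel to $e$ in their union, since each such edge lies on at most $s$ of the segments $[p,p+se]$. Each edge is counted for at most two pairs of subcubes. Thus $V_Q(u_Q)\le2V_Q(u)$.

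Next, let $\ell$ be the side of $Q$, and let $\mathcal A_r$ be the averaging operator along axis $r$ inside $Q$. As $u_Q$ has zero mean, $u_Q=\sum_{r=1}^d\mathcal A_1\cdots\mathcal A_{r-1}(u_Q-\mathcal A_ru_Q)$. Each $\mathcal A_r$ is an $\ell_1$-contraction, and $\|u_Q-\mathcal A_ru_Q\|_1$ is at most $\ell$ times the variation of $u_Q$ along axis $r$ inside $Q$. Hence $\|u_Q\|_1\le\ell V_Q(u_Q)$.

Finally, on each axis-parallel line of $Q$, the value of $|u_Q|$ at an endpoint is at most the mean of $|u_Q|$ on the line plus the variation of $u_Q$ on the line. The edges leaving $Q$ therefore contribute at most $2d\|u_Q\|_1/\ell+2V_Q(u_Q)\le(2d+2)V_Q(u_Q)$. Altogether $\TV{u_Q}\le(2d+3)V_Q(u_Q)$, which proves \eqref{eq:local}.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:ratio}}

\begin{proof}
Let $P_B$ be the objective \eqref{eq:analysis} with $\|\cdot\|_B$ in place of TV. A Lasso estimate with $\lambda'=\lambda$ minimizes $P_B$. Under \eqref{eq:distortion}, $P(\hat u)\le P_B(\hat u)\le P_B(u^*)\le\kappa P(u^*)$, which gives the first claim.

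For the converse, we may assume $J\ge1$, as otherwise $\bar\kappa=O(1)$. Take $u$ and $\psi$ from Proposition~\ref{prop:test}. After a small generic perturbation of $\psi$ among the vectors with zero sum, we have
\[
\langle\psi,u\rangle\ge\frac J{3d}\TV u,\qquad|\langle\psi,b_i\rangle|\le9\TV{b_i},
\]
and two atoms have the same $|\langle\psi,b_i\rangle|$ only if they agree up to a sign and an additive constant. Let $A=\psi^\top$ and $x=\lambda=1$. Then $0<\min P\le P(u/\langle\psi,u\rangle)\le3d/J$.

For any $\lambda'>0$, a Lasso solution only uses atoms that maximize $|\langle\psi,b_i\rangle|$, since otherwise the same fit is reached with a smaller $\ell_1$-norm. So $\hat u$ is a multiple of one atom plus a constant, and $|\langle\psi,\hat u\rangle|\le9\TV{\hat u}$. We conclude that
\[
P(\hat u)\ge\min_{s\in\Rset}\Big(\frac{(1-s)^2}2+\frac{|s|}9\Big)>\frac1{10}\ge\frac J{30d}\min P.\qedhere
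\]
\end{proof}

\end{document}
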